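# A Short Analysis of Greedy for Chance-Constrained Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Doerr, Doerr, Neumann, Neumann and Sutton showed that the generalized greedy algorithm is a $(1/2-o(1))(1-1/e)$-approximation for maximizing a monotone submodular function under a chance constraint with uniform weights of equal dispersion. We prove this by an averaging argument that compares the optimum with a single greedy step. It needs no recurrence, no product estimate and no comparison with a deterministic run. It also gives the larger ratio $1/3-o(1)$ with an explicit error term, for the Chernoff and Chebyshev surrogates at once.

## 1 Introduction

When the weights of items are random, a budget $B$ can often be respected only with high probability. A chance constraint allows it to be exceeded with probability at most $\alpha$. This probability can be expensive to compute, so algorithms replace it by a tail bound, called a surrogate.

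Doerr et al. (2020) analyzed greedy algorithms with such surrogates for monotone submodular objectives. Their main result, Theorem 5, concerns independent uniform weights with arbitrary means and a common dispersion. It says that the generalized greedy algorithm with a Chernoff surrogate attains a fraction $(1/2-o(1))(1-1/e)$ of the deterministic optimum as $B\to\infty$. Their Theorem 6 says the same for Chebyshev's inequality.

### 1.1 Our Results

We prove both theorems with the ratio
$$\frac13\Big(1-\frac{\kappa}{\sqrt B}\Big),$$
where the constant $\kappa$ depends only on the surrogate, the dispersion and $\alpha$ (Theorem 3). This is stronger than the original statement, since $\frac12(1-1/e)\approx0.316<\frac13$.

The argument is as follows. Run the algorithm until it first discards an element. The elements examined so far have expected weight at least about $B$, and their gains add up to at most twice the value $A$ of the output. At some step, therefore, the best available gain per unit of weight was at most about $2A/B$. At that step the whole optimum could add at most about $2A$ to a set worth at most $A$. So the optimum is worth at most about $3A$.

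For completeness, we also derive the guarantees of Doerr et al. for identically distributed weights (Theorem 2). That part uses the classical argument, and we claim no novelty for it.

One point in the original needs a correction. Its Chernoff formula omits a rescaling and can accept infeasible sets when the dispersion is large. Our approximation bounds hold for every dispersion, both for the formula as printed and for the rescaled one. Section 3 determines the dispersions for which the printed formula is safe.

### 1.2 Related Work

For deterministic weights, the ratio $\frac12(1-1/e)$ goes back to Khuller, Moss and Naor (1999); see also Leskovec et al. (2007). The usual proof solves a recurrence for the distance to the optimum. Doerr et al. (2020) follow this route. They match their run with a deterministic one, obtain a product by induction, bound it by a product of equal factors, and estimate the result asymptotically. The recurrence also underlies the proofs of the same ratio by Neumann and Neumann (2020), for an evolutionary algorithm, and by Yan et al. (2023), for variable dispersions.

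Better constants are known in the deterministic case. Wolsey (1982) obtained about $0.3578$ from the recurrence and a further minimization. Baliga, Xie and Byju (2026) give a compact version of his proof in their Proposition 7. They also show, with computer assistance, that the exact ratio is about $0.42944$.

Linear estimates like ours have been used for other algorithms. The closest is the $(1/3-\varepsilon)$-approximate streaming algorithm of Huang, Kakimura and Yoshida (2017). It balances the same three terms using a guessed density threshold, in the manner of Badanidiyuru et al. (2014). Avdiukhin, Yaroslavtsev and Zhou (2019) analyze their Greedy+Max algorithm by applying a greedy inequality at one point of the run, and Yan et al. (2023) adapt that analysis to chance constraints. The idea of such an estimate belongs to these works. Our observation is that averaging supplies a suitable threshold within the run of the unmodified generalized greedy algorithm, and that this alone already beats the required constant.

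Section 2 describes the problem, the algorithms and the surrogates. Section 3 gives the two facts about surrogates that we need. Section 4 treats identically distributed weights. Section 5, which does not depend on Section 4, proves the main theorem.

## 2 Submodular Functions under a Chance Constraint

Let $V$ be a finite nonempty set, let $f\colon 2^V\to\mathbb R_{\ge0}$, and write $f(v\mid X)=f(X\cup\{v\})-f(X)$. We assume that $f$ is monotone and submodular, that is,
$$f(v\mid X)\ge f(v\mid X')\ge0\qquad\text{for } X\subseteq X'\subseteq V,\ v\notin X'.$$

The weights $W(v)$ are independent, and $W(v)$ is uniform on $[a(v)-\delta,a(v)+\delta]$, where $0\le\delta<\min_v a(v)$. We write $W(X)$ and $a(X)$ for the sums over $X$, and put $a_{\max}=\max_v a(v)$. Given $B>0$ and $\alpha\in(0,1)$, a set $X$ is *feasible* if $\Pr[W(X)>B]\le\alpha$.

We keep two conventions of Doerr et al. First, asymptotic statements refer to $B\to\infty$ with $\alpha$ and $\delta$ fixed. Second, the benchmark $OPT$ is a set maximizing $f$ subject to $a(OPT)\le B$. For $\alpha<1/2$, the value $f(OPT)$ also bounds the chance-constrained optimum, because by symmetry a set with $a(X)>B$ exceeds the budget with probability at least $1/2$.

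We use one standard consequence of the definitions. If $\rho\ge0$ and $f(v\mid X)\le\rho\,a(v)$ for all $v\notin X$, then
$$f(OPT)\le f(X\cup OPT)\le f(X)+\sum_{v\in OPT\setminus X}f(v\mid X)\le f(X)+\rho\,a(OPT).\tag{1}$$

### 2.1 Greedy Algorithms

The **generalized greedy algorithm (GGA)** works as follows, with ties broken arbitrarily.

1. Set $S=\emptyset$.
2. While unexamined elements remain, examine one that maximizes $f(v\mid S)/a(v)$. Add it to $S$ if the surrogate accepts $S\cup\{v\}$, and discard it otherwise.
3. Return the better of $S$ and the best feasible singleton. Feasibility of singletons is checked exactly.

The **greedy algorithm (GA)** ranks elements by $f(v\mid S)$ in step 2 and returns $S$.

### 2.2 Concentration Bounds

The only tail bound we quote, apart from Markov's inequality, is the following.

**Theorem 1 (One-sided Chebyshev inequality).** *If $Z$ has mean zero and variance $\sigma^2$, then $\Pr[Z\ge t]\le\sigma^2/(\sigma^2+t^2)$ for all $t>0$.*

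For a set $X$, put $k=|X|$ and $t=B-a(X)$. When $t>0$ and $\delta k>0$, the surrogates estimate $\Pr[W(X)>B]$ as follows.

| Surrogate | Estimate | $\kappa^2$ |
|---|---|---|
| Chernoff, as printed by Doerr et al. | $\exp\big(-t^2/(3\delta k)\big)$ | $3\ln(1/\alpha)$ |
| Chernoff, rescaled | $\exp\big(-t^2/(6\delta^2k)\big)$ | $6\delta\ln(1/\alpha)$ |
| Chebyshev | $\delta^2k/(\delta^2k+3t^2)$ | $\delta(1-\alpha)/(3\alpha)$ |

Both Chernoff rows are the usual expression $\exp(-\epsilon^2\mu/3)$ with $\epsilon=t/(\delta k)$. The first shifts each weight to $[0,2\delta]$, so that $\mu=\delta k$. The second also scales it to $[0,1]$, as Neumann and Neumann (2020) do, so that $\mu=k/2$.

In each row, the estimate is at most $\alpha$ exactly when
$$a(X)+\kappa\sqrt{\delta|X|}\le B,\tag{2}$$
with $\kappa\ge0$ given by the last column. We say that the surrogate *accepts* the sets satisfying (2). This includes the deterministic case $\delta k=0$. The surrogate may also accept any other sets known to be feasible, such as those with $t>\delta k$. This does not affect any proof below.

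## 3 Conditions for the Chance Constraint

Call a surrogate *valid* if every set it accepts is feasible.

**Lemma 1.** *The Chebyshev and rescaled Chernoff surrogates are valid for all $\delta$. The printed Chernoff surrogate is valid for $\delta\le9/2$.*

*Proof.* Let $X$ satisfy (2). The case $\delta k=0$ is immediate. Otherwise $t>0$, and $Z=W(X)-a(X)$ has mean zero and variance $\delta^2k/3$. Theorem 1 then gives the Chebyshev estimate.

Since $(2j+1)!\ge6^jj!$, comparing power series gives, for $\lambda>0$,
$$E[e^{\lambda Z}]=\Big(\frac{\sinh(\lambda\delta)}{\lambda\delta}\Big)^k\le e^{\lambda^2\delta^2k/6}.$$
Markov's inequality with $\lambda=3t/(\delta^2k)$ yields $\Pr[Z>t]\le\exp(-3t^2/(2\delta^2k))$. This is always at most the rescaled estimate. For $\delta\le9/2$ it is also at most the printed one. ∎

The restriction on $\delta$ cannot be removed. Take $n$ elements of mean $a$, with $f(X)=|X|$ and $B=an+\sqrt{3\delta n\ln(1/\alpha)}$. With the printed surrogate, both algorithms return $V$. By the central limit theorem, as $n\to\infty$,
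$$\Pr[W(V)>B]\to1-\Phi\big(3\sqrt{\ln(1/\alpha)/\delta}\big),$$
where $\Phi$ is the standard normal distribution function. This limit is $\alpha^{9/(2\delta)+o(1)}$ as $\alpha\to0$. For every $\delta>9/2$, it therefore exceeds $\alpha$ when $\alpha$ is small enough.

The approximation ratio in the main theorem depends on the surrogate only through the next lemma.

**Lemma 2.** *Every set $X$ with $a(X)\le\hat B:=B-\kappa\sqrt B$ is accepted.*

*Proof.* We have $\delta|X|\le a(X)\le B$, so the left side of (2) is at most $\hat B+\kappa\sqrt B=B$. ∎

## 4 Uniform IID Weights

When all means are equal, the classical argument of Nemhauser, Wolsey and Fisher (1978) applies directly. The following statement contains Theorems 3 and 4 of Doerr et al. The argument of $\epsilon$, left unspecified in their statements, is $k^*+1$ in their proof.

**Theorem 2.** *Let $a(v)=a\le B$ for all $v$. Put $k_{opt}=\lfloor B/a\rfloor$ and $\epsilon(k)=\kappa\sqrt{\delta k}/a$, and let $k^*$ be the largest integer $k\ge0$ with $k+\epsilon(k)\le k_{opt}$. The GA adds the first $\min\{k^*,|V|\}$ elements it examines. They form a set of value at least*
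$$\left(1-\frac1e\exp\Big(\frac{1+\epsilon(k^*+1)}{k^*+1+\epsilon(k^*+1)}\Big)\right)f(OPT),$$
*which is feasible if the surrogate is valid. For fixed $a$ and $B\to\infty$, the ratio is $(1-o(1))(1-1/e)$.*

*Proof.* Every set of size $k\le k^*$ satisfies (2), because $a\cdot(k+\epsilon(k))\le ak_{opt}\le B$. If $|V|\le k^*$, the GA takes all of $V$ and we are done.

Otherwise let $S_i$ consist of the first $i$ elements, and put $D_i=f(OPT)-f(S_i)$. For $1\le i\le k^*$, apply (1) to $S_{i-1}$ with $\rho=(D_{i-1}-D_i)/a$. Since $a(OPT)\le ak_{opt}$, this gives $D_i\le(1-1/k_{opt})D_{i-1}$. Hence $D_{k^*}\le e^{-k^*/k_{opt}}f(OPT)$.

The stated bound follows from $k_{opt}<k^*+1+\epsilon(k^*+1)$. The asymptotic claim follows because $k^*\to\infty$ and $\epsilon(k)=O(\sqrt k)$. ∎

## 5 Uniform Weights with a Common Dispersion

We now allow arbitrary means. As in Doerr et al., we assume
$$a_{\max}+\delta-B\le2\delta\alpha.\tag{3}$$
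This makes every singleton feasible. Indeed, for $\delta>0$ we have $\Pr[W(v)>B]\le\max\{0,(a(v)+\delta-B)/(2\delta)\}\le\alpha$, and for $\delta=0$ we have $a(v)\le B$.

**Theorem 3.** *Assume (3) and $B>\kappa^2$. With any of the three surrogates, the output $Y$ of the GGA satisfies*
$$f(Y)\ge\frac13\Big(1-\frac\kappa{\sqrt B}\Big)f(OPT),$$
*and $Y$ is feasible if the surrogate is valid. In particular, as $B\to\infty$, the GGA is a $(1/3-o(1))$-approximation and hence a $(1/2-o(1))(1-1/e)$-approximation.*

*Proof.* The output is an accepted set or a feasible singleton, which gives the feasibility claim.

Let $A=f(Y)$. Every singleton and every subset of the final greedy set $S$ has value at most $A$. If no element is discarded, then $S=V$ and $A\ge f(OPT)$.

Otherwise let $v_1,\dots,v_m$ be the elements examined up to and including the first discarded one, and let $S_i=\{v_1,\dots,v_i\}$. Since $S_m$ is not accepted, Lemma 2 gives
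$$\sum_{i=1}^m a(v_i)>\hat B>0.$$
Telescoping the first $m-1$ gains and applying submodularity to the last, we get
$$\sum_{i=1}^m f(v_i\mid S_{i-1})\le f(S_{m-1})+f(\{v_m\})\le2A.$$
So some $i\le m$ has $f(v_i\mid S_{i-1})/a(v_i)\le2A/\hat B$.

Nothing was discarded before step $i$, so $v_i$ maximizes this ratio over all of $V\setminus S_{i-1}$. We may therefore apply (1) with $X=S_{i-1}$ and $\rho=2A/\hat B$:
$$f(OPT)\le A+\frac{2A}{\hat B}\,B\le\frac{3B}{\hat B}\,A.$$
Since $\hat B/B=1-\kappa/\sqrt B$, this is the claim. ∎

For $B\ge400\kappa^2$, the ratio is at least $19/60>\frac12(1-1/e)$. From that budget on, the guarantee of Doerr et al. holds without its $o(1)$ term.

## 6 Conclusion

The guarantee for the generalized greedy algorithm rests on two facts. The surrogate gives up at most $\kappa\sqrt B$ of the budget, and one greedy step, found by averaging, bounds the optimum by about three times the output. The proof never looks past the first discarded element, and its ratio depends on the acceptance test only through Lemma 2. It therefore gives the ratio $\hat B/(3B)$ for any test that accepts all sets of expected weight at most some $\hat B\in(0,B]$, provided that all singletons are feasible.
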